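\documentclass[oneside, 11pt, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\Mer}{\mathrm{Mer}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Impact Of A Retirement Deadline]{Impact Of A Retirement Deadline On Optimal Portfolio And Consumption: When Does The Option To Retire Early Increase Risk Taking?}
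\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an infinitely lived agent who consumes, invests in a Black--Scholes market, and may retire irreversibly at any time before a mandatory date. She earns a constant income and may borrow against it. We ask whether the option to retire early raises her stock holding at every age and wealth. For additively separable utility, the answer is yes for all utility functions and all deadlines if and only if the discount rate $\beta$ is at most the interest rate $r$. In the same sense, $\beta\le r$ is necessary and sufficient for the stock holding to rise with the value of leisure and, under non-increasing absolute risk aversion, to fall with age. For Cobb--Douglas utility with risk aversion $\gamma$ and Sharpe ratio $\theta$, we prove the finite-horizon prediction of Farhi and Panageas whenever $\sqrt{2\beta}+\sqrt{2r+\theta^2/\gamma}\ge\theta$, and we show that it is false for some other parameters. For the exponential utility of Gang and Shin, every finite deadline reverses both the consumption and the portfolio effect on a range of wealth, once income is close enough to their no-retirement threshold. The main tool is a differential inequality for the value of the option.
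\end{abstract}

\maketitle

\section{Introduction}

The consumption and investment problem of Merton \cite{M1,M2} changes in character when the agent also decides how much to work. Bodie et al.\ \cite{BMS} argued that this freedom makes her a bolder investor, since losses can be made up by working more. For voluntary retirement, the idea was developed by Choi and Shim \cite{CS}, Farhi and Panageas \cite{FP}, Choi et al.\ \cite{CSS}, and Dybvig and Liu \cite{DL}. The central message of these papers is that the option to retire makes a worker save more and hold more stock.

Our starting point is the study of exponential utility by Gang and Shin \cite{GS}. They compare the worker with a benchmark agent who has the same wealth and no option, and they find that consumption and portfolio respond to leisure in opposite directions. They also identify an income $\overline Y$ at or above which the agent never retires. Such comparisons rest on a closed form. When the working life is unlimited, the dual value of the option is a power function, whatever the utility (Jeon and Koo \cite{JK}).

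Working lives do end, and with a deadline the closed form is lost. Farhi and Panageas \cite{FP} extended their conclusions to this case through an approximation of the type of Barone-Adesi and Whaley \cite{BW}. Yang and Koo \cite{YK} treated the separable problem rigorously, characterized the wealth threshold, and studied the optimal strategy and its comparative statics. Jeon and Oh \cite{JO} and Ha et al.\ \cite{HJO} added flexible hours and a borrowing constraint. As far as we know, it has not been determined when the portfolio comparison holds at every age and wealth, and it has not been observed that a deadline can reverse it. The difficulty is that the stock holding is a second derivative of the value of a finite-horizon American option, so its comparative statics involve a third derivative.

We obtain three main results. In all of them the market is of Black--Scholes type, income is constant, and the agent may borrow against future income.

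First, we settle the question for the class of additively separable utilities (Theorem \ref{thm:sep}). If $\beta\le r$, then for every utility function and every deadline the option raises the stock holding, and the holding increases with the value of leisure. Under non-increasing absolute risk aversion it also falls with age at given wealth. If $\beta>r$, each of these three statements fails for some utility function and some deadline.

Second, we give a sufficient condition for non-separable utility (Theorem \ref{thm:gen}). For the Cobb--Douglas model of \cite{FP} with a deadline, it proves that the option lowers consumption and raises the stock holding whenever
\[
\sqrt{2\beta}+\sqrt{2r+\theta^2/\gamma}\ \ge\ \theta .
\]
Some restriction is needed. The portfolio comparison holds for all discount rates and deadlines exactly when the second root alone is at least $\theta$. It holds for all interest rates, risk aversions and deadlines exactly when the first root alone is at least $\theta$ (Theorem \ref{thm:CD}).

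Third, the comparison in \cite{GS} does not survive any deadline (Theorem \ref{thm:exp}). In every market, if income is slightly below $\overline Y$, there are wealth levels at which the option makes the agent consume more and hold less stock.

Several of the positive results extend to age-dependent income that does not fall too fast (Proposition \ref{prop:age}).

We use the dual method (Karatzas et al.\ \cite{KLS}; Cox and Huang \cite{CH}; Karatzas and Wang \cite{KW}). The existence of a retirement boundary and the verification are of a known type and are included for completeness. The new ingredient is Theorem \ref{thm:key}. We freeze the optimal stopping time and translate it in time and space. This device is familiar from estimates of derivatives of value functions (Krylov \cite{Kr}; De Angelis and Stabile \cite{DS}). We apply it in a direction along which the contribution of the payoff has a sign. The outcome is a one-sided bound on a logarithmic time derivative, in the spirit of Li and Yau \cite{LY}, and this bound gives the required third-order inequality. No smoothness of the free boundary is needed.

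Sections \ref{sec:model} and \ref{sec:opt} state the problem, and Section \ref{sec:bench} treats the retiree and the benchmark. Section \ref{sec:free} analyzes the free boundary problem, and Section \ref{sec:ver} recovers the optimal plan. The main results are proved in Section \ref{sec:prop}, and Section \ref{sec:con} concludes.

\section{Model}\label{sec:model}

Let $B$ be a standard Brownian motion with its augmented filtration $(\mathcal F_s)_{s\ge0}$. A bond pays interest at rate $r>0$, and a stock follows $dS_s=S_s(\mu\,ds+\sigma\,dB_s)$ with $\mu>r$ and $\sigma>0$. The Sharpe ratio is $\theta:=(\mu-r)/\sigma$.

The agent must retire by age $T\in(0,\infty)$. Until she retires, she has leisure $\underline L$ and income $Y(t)>0$, where $Y\in C^1([0,T])$. Afterwards she has leisure $\overline L>\underline L$ and no income. The present value of working until $T$ is
\[
H(t):=\int_t^T e^{-r(s-t)}Y(s)\,ds .
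\]
For an agent of age $t<T$, we let $s$ denote the time elapsed since $t$. She chooses a stopping time $\tau\le T-t$, a consumption rate $c\ge0$, and an amount $\pi$ held in the stock. The processes $c$ and $\pi$ are progressively measurable, and $c$ and $\pi^2$ are locally integrable. Her wealth satisfies
\begin{equation}\label{wealth}
dX_s=\{(\mu-r)\pi_s+rX_s-c_s+Y(t+s)\mathbf 1_{\{s<\tau\}}\}\,ds+\sigma\pi_s\,dB_s,\qquad X_0=x .
\end{equation}
The plan is admissible if $X_s\ge-H(t+s)$ for $s<\tau$ and $X_s\ge0$ for $s\ge\tau$.

\section{Optimization problem}\label{sec:opt}

Given a utility $U(c,l)$ of consumption and leisure, put $u_1:=U(\cdot,\underline L)$ and $u_2:=U(\cdot,\overline L)$. With discount rate $\beta>0$, the agent maximizes
\begin{equation}\label{primal}
\E\Big[\int_0^\tau e^{-\beta s}u_1(c_s)\,ds+\int_\tau^\infty e^{-\beta s}u_2(c_s)\,ds\Big]
\end{equation}
over admissible plans. Each $u_i$ is $C^1$, strictly increasing and strictly concave on $(0,\infty)$, with $u_i(0)=u_i(0+)\ge-\infty$ and $u_i'(\infty)=0$.

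We write $y=e^z$ for marginal utility and $\partial$ for $\partial/\partial z$. Let $\tilde u_i(y):=\sup_{c\ge0}(u_i(c)-cy)$, and let $C_i(z)$ be the maximizer. It is continuous and non-increasing, with limits $\infty$ and $0$. The \emph{reservation wage} is
\[
k(z):=e^{-z}\{\tilde u_2(e^z)-\tilde u_1(e^z)\}.
\]
We also set
\[
a:=\tfrac12\theta^2,\qquad \nu:=\beta-r+a,\qquad
\kappa(\lambda):=r+\nu\lambda-a\lambda^2=a(\Lambda-\lambda)(\lambda+\rho).
\]
Here $\rho>0$ and $\Lambda>1$, because $\kappa(0)=r$ and $\kappa(1)=\beta$. The letter $N$ denotes positive constants that may change from line to line. We assume throughout:
\begin{itemize}
\item[(A1)] $C_i(z)\le N(1+e^{-\lambda_0z})$ for $i=1,2$ and some $\lambda_0\in(1,\Lambda)$.
\item[(A2)] $k$ is non-increasing, $k(\infty)=0$, and $k(-\infty)>\max Y$. Moreover, $k'$ is locally Lipschitz and $|k|+|k'|+|k''|\le Ne^{N|z|}$ almost everywhere.
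\end{itemize}
Condition (A1) makes the value finite, and ``every utility function'' will mean every one that satisfies it. We call a function of $z$ \emph{$\lambda$-concave} (\emph{$\lambda$-convex}) if it is a concave (convex) function of $e^{-\lambda z}$. For a smooth $\phi$ this means $\partial(\partial+\lambda)\phi\le0$ (respectively $\ge0$).

Three specifications receive special attention. We normalize each by a positive affine transformation, which does not affect the optimal plan.

\smallskip\noindent\emph{Separable utility} \cite{CS,YK}. Here $U(c,l)=u(c)+v(l)$ with $v$ strictly increasing. With $\Delta:=v(\overline L)-v(\underline L)$, we take $u_2=u$ and $u_1=u-\Delta$. Then $C_1=C_2$ and $k(z)=\Delta e^{-z}$.

\smallskip\noindent\emph{Cobb--Douglas utility} \cite{FP}. Here $U(c,l)=(c\,l^{(1-\alpha)/\alpha})^{1-\gamma}/(1-\gamma)$ with $\alpha\in(0,1)$, $\gamma\ne1$ and $\gamma>1/\Lambda$. We take $u_1(c)=c^{1-\gamma}/(1-\gamma)$ and $u_2(c)=u_1(Kc)$, where $K:=(\overline L/\underline L)^{(1-\alpha)/\alpha}>1$. With $\eps=1/\gamma$,
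\begin{equation}\label{CD}
C_1=e^{-\eps z},\qquad C_2=K^{\eps-1}e^{-\eps z},\qquad k=k_0e^{-\eps z},\qquad k_0=\frac{K^{\eps-1}-1}{\eps-1}.
\end{equation}
The constant $k_0$ is positive and strictly increasing in $K$.

\smallskip\noindent\emph{Exponential utility} \cite{GS}. Here $U(c,l)=-\gamma^{-1}e^{-\gamma(c+(1-\alpha)l/\alpha)}$ with $\gamma>0$. Let $\overline Y:=\frac{1-\alpha}{\alpha}(\overline L-\underline L)$. We take $u_2(c)=-e^{-\gamma c}/\gamma$ and $u_1=e^{\gamma\overline Y}u_2$. Then
\[
C_1=\frac{(\gamma\overline Y-z)^+}{\gamma},\qquad C_2=\frac{(-z)^+}{\gamma},\qquad k(z)=\int_0^\infty e^{-v}\min\{C_1(z-v),\overline Y\}\,dv .
\]
Thus $k=\overline Y$ on $(-\infty,0]$ and $k<\overline Y$ on $(0,\infty)$. Condition (A2) holds when $Y<\overline Y$.

\section{Post-retirement and benchmark cases}\label{sec:bench}

Let $\xi_s:=e^{-(r+a)s-\theta B_s}$, $y_s:=ye^{\beta s}\xi_s$, and $W_s:=\ln(y_s/y)$. The risk-neutral measure $\Q$ has density $e^{rs}\xi_s$ on $\mathcal F_s$. Under $\Q$, the process $W$ is a Brownian motion with drift $\nu$ and volatility $\theta$. Define
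\[
P_s\phi(z):=e^{-rs}\,\EQ[\phi(z+W_s)],\qquad
\cL:=a\partial^2+\nu\partial-r=a(\partial-\rho)(\partial+\Lambda).
\]
Then $\cL$ generates $P$, and $P_se^{-\lambda z}=e^{-\kappa(\lambda)s}e^{-\lambda z}$. By the resolvent formula and (A1),
\begin{equation}\label{resolvent}
\Phi_i(z):=\int_0^\infty P_sC_i(z)\,ds=\frac1{a(\rho+\Lambda)}\int_0^\infty\big\{e^{-\rho v}C_i(z+v)+e^{-\Lambda v}C_i(z-v)\big\}\,dv
\end{equation}
is finite and $C^2$. It decreases from $\infty$ to $0$, and $\Phi_i'<0$.

A retiree with marginal utility $e^z$ has wealth $X_\post(z):=\Phi_2(z)$. The \emph{benchmark} agent solves \eqref{primal} with $\tau=T-t$, so she has no option to retire early. Her wealth is
\begin{align*}
X_\Mer(t,z)&:=\int_0^{T-t}P_sC_1(z)\,ds+P_{T-t}\Phi_2(z)-H(t)\\
&\;=\Phi_1(z)+P_{T-t}(\Phi_2-\Phi_1)(z)-H(t).
\end{align*}
This function is $C^{1,2}$ for $t<T$. The functions $R_\post:=-\partial X_\post$ and $R_\Mer:=-\partial X_\Mer$ are positive. For $x>-H(t)$, let $z_\Mer$ be the solution of $X_\Mer(t,z_\Mer)=x$. The benchmark policy is
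\[
c^\Mer(t,x)=C_1(z_\Mer),\qquad \pi^\Mer(t,x)=\tfrac\theta\sigma R_\Mer(t,z_\Mer).
\]
This is the usual martingale solution, and the proof of Theorem \ref{thm:ver} verifies it when $\tau$ is held fixed.

\begin{lemma}\label{lem:bench}{\ \\}
(i) $R_\post'\ge-\Lambda R_\post$ for every utility function.\\
(ii) If $u_2$ has non-increasing absolute risk aversion (that is, $\ln u_2'$ is convex), then $R_\post'\le0$.\\
(iii) If $C_1$ and $C_2$ are $\lambda$-concave, then $\partial R_\Mer\ge-\lambda R_\Mer$.
\end{lemma}
\begin{proof}
(i) By \eqref{resolvent}, $(\partial+\Lambda)\Phi_2=a^{-1}\int_0^\infty e^{-\rho v}C_2(z+v)\,dv$, which is non-increasing in $z$.

(ii) The function $C_2$ is the inverse of $\ln u_2'$, extended by zero. It is therefore convex, and so is $\Phi_2$.

(iii) Translations and averages preserve $\lambda$-concavity, so $X_\Mer(t,\cdot)$ is $\lambda$-concave.
\end{proof}

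\section{Analysis of the free boundary value problem}\label{sec:free}

The dual value function is
\begin{equation}\label{dual}
\tilde V(t,y):=\sup_{\tau\le T-t}\E\Big[\int_0^\tau e^{-\beta s}\{\tilde u_1(y_s)+Y(t+s)y_s\}\,ds+\int_\tau^\infty e^{-\beta s}\tilde u_2(y_s)\,ds\Big].
\end{equation}
It is convex in $y$. It is finite because (A1) gives $|\tilde u_i(y)|\le N(1+y+y^{1-\lambda_0})$. Let $\tilde V_\post$ and $\tilde V_\Mer$ be the expectations for $\tau=0$ and $\tau=T-t$. Their $y$-derivatives are $-X_\post$ and $-X_\Mer$. Put
\[
F(t,z):=k(z)-Y(t),\qquad G(t,z):=\int_0^{T-t}P_sk(z)\,ds-H(t)\quad(t\le T),
\]
and $G:=0$ for $t>T$. A change of measure gives $\tilde V_\post=\tilde V_\Mer+yG$ and $\tilde V=\tilde V_\Mer+yp$, where
\begin{equation}\label{option}
p(t,z):=\sup_{\tau\text{ bounded}}\EQ\big[e^{-r\tau}G(t+\tau,z+W_\tau)\big]
\end{equation}
is the value of the option to retire early.

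By (A2), $G$ is $C^1$ on $\{t\le T\}$ and $C^2$ on $\{t<T\}$. Its derivatives up to order two are bounded by $Ne^{N|z|}$, and $G_t+\cL G=-F$. Hence $G$ and $p$ are locally Lipschitz, with constant $Ne^{N|z|}$. We extend $Y$ slightly to the left of $0$, so that $t=0$ may be treated as an interior point.

Let $\cC:=\{t<T,\ p>G\}$. We use the following standard facts about finite-horizon stopping problems with continuous gain and value (Peskir and Shiryaev \cite[Sections 2 and 7]{PS}). The process $e^{-rs}p(t+s,z+W_s)$ is a $\Q$-supermartingale. The first exit time $\tau^*=\tau^*(t,z)$ of $(t+s,z+W_s)$ from $\cC$ is optimal. In $\cC$ we have $p_t+\cL p=0$. As this equation has constant coefficients, $p$ is smooth in $\cC$ and real analytic in $z$ there.

\begin{lemma}\label{lem:basic}{\ \\}
(i) $\cC=\{t<T,\ z>b(t)\}$ for a bounded function $b$, and $F(t,z)\ge0$ for $z\le b(t)$. If $Y$ is constant, then $b$ is non-decreasing.\\
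(ii) For $t<T$, the function $p(t,\cdot)$ is positive and non-increasing.\\
(iii) $p_z(t,b(t)+)=G_z(t,b(t))$.
\end{lemma}
\begin{proof}
(i) We have
\[
w:=p-G=\sup_{\tau\le T-t}\EQ\int_0^\tau e^{-rs}\{Y(t+s)-k(z+W_s)\}\,ds .
\]
This is non-decreasing in $z$, positive where $F<0$, and non-increasing in $t$ if $Y$ is constant. It remains only to bound $b$ from below. Let $\varphi:=\max Y-k$. By (A2), the non-decreasing function $\psi(z):=a^{-1}\int_0^\infty e^{-\rho v}\varphi(z+v)\,dv$ has a zero $z_0$. Put $\phi(z):=\int_{z_0}^{z\vee z_0}e^{-\Lambda(z-v)}\psi(v)\,dv$. Then $\phi$ is non-negative, bounded and $C^1$. Moreover, $\cL\phi+\varphi=0$ for $z>z_0$, and $\cL\phi+\varphi=\varphi\le0$ for $z<z_0$. It\^o's formula gives $w\le\phi$, so $b\ge z_0$.

(ii) Monotonicity is inherited from $G$. For $t<t'<T$, we have $G(t',z')>0$ when $z'$ is very negative. Hence $p(t,\cdot)\ge P_{t'-t}[G(t',\cdot)^+]>0$.

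(iii) Since $yw=\tilde V-\tilde V_\post$ and $\tilde V$ is convex, the limit $w_z(t,b(t)+)\ge0$ exists and equals the right derivative. The supermartingale property and the Lipschitz bound in $t$ give $\EQ[w(t,b(t)+W_h)]=O(h)$ as $h\downarrow0$. A positive right derivative would make this expectation at least of order $\sqrt h$.
\end{proof}

For $(t,z)\in\cC$ and a function $\phi$ bounded by $Ne^{N|z|}$, define
\[
\cE[\phi]:=\EQ\big[e^{-r\tau^*}\phi(t+\tau^*,z+W_{\tau^*})\,\mathbf 1_{\{t+\tau^*<T\}}\big].
\]
Thus $p=\cE[G]$. By the Cauchy--Schwarz inequality,
\[
|\cE[\phi]|\le Ne^{N|z|}\,\Q\big(\min_{s\le T}W_s\le\sup b-z\big)^{1/2}.
\]
So $\cE[\phi]$ tends to zero faster than every exponential as $z\to\infty$. We say that it \emph{decays rapidly}.

\begin{lemma}\label{lem:env}
The following hold in $\cC$, where $\nabla=(\partial_t,\partial)$.\\
(i) $\nabla p=\cE[\nabla G]$.\\
(ii) The matrix $\Sigma:=\nabla^2p-\cE[\nabla^2G]$ is positive semidefinite.\\
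(iii) If $Y$ is constant, then $\Sigma_{tz}\le0$.
\end{lemma}
\begin{proof}
(i), (ii) Fix $(t,z)\in\cC$, a unit vector $e=(e_1,e_2)$, and a small real $h$. Starting from $(t,z)+he$, stop at $\tau^*(t,z)$ if $t+\tau^*(t,z)<T$, and stop at $T+1$ otherwise. In the second case the payoff is zero. By \eqref{option},
\begin{equation}\label{frozen}
p((t,z)+he)-p(t,z)-h\,\cE[\partial_eG]\ \ge\ \cE[J_h],\qquad J_h:=G(\cdot+he)-G-h\,\partial_eG .
\end{equation}

We claim that $J_h(\zeta)\ge-Nh^2e^{N|z'|}$ at every point $\zeta=(t',z')\notin\cC$ with $t'<T$. If $t'+he_1\le T$, this is Taylor's formula. Otherwise the segment from $\zeta$ to $\zeta+he$ meets $\{t=T\}$ at a point $\zeta^*=\zeta+h^*e$, and $(h-h^*)e_1>0$. At $\zeta^*$ we have $G=G_z=0$, and the left time derivative of $G$ is $-F(\zeta^*)$. Also $G(\zeta+he)=0$. Expanding between $\zeta$ and $\zeta^*$, we obtain
\[
J_h(\zeta)=(h-h^*)e_1F(\zeta^*)+O(h^2e^{N|z'|})=(h-h^*)e_1F(\zeta)+O(h^2e^{N|z'|}).
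\]
Since $F(\zeta)\ge0$ by Lemma \ref{lem:basic}, the claim follows.

The left side of \eqref{frozen} is therefore at least $-O(h^2)$ for both signs of $h$, which proves (i). Next divide \eqref{frozen} by $h^2$. As $J_h/h^2\to\frac12\partial_e^2G$ pointwise on $\{t<T\}$, Fatou's lemma gives $\partial_e^2p\ge\cE[\partial_e^2G]$.

(iii) For small $h>0$, let $\tau_h:=\tau^*(t+h,z)$ and $\tau':=\tau^*(t,z)\wedge(T-t-h)$. Since $b$ is non-decreasing, $\tau_h\le\tau'$. By (i), the strong Markov property, and $k'\le0$,
\begin{align*}
p_z(t+h,z)&=\EQ\int_{\tau_h}^{T-t-h}e^{-rs}k'(z+W_s)\,ds\\
&\le\EQ\int_{\tau'}^{T-t-h}e^{-rs}k'(z+W_s)\,ds=\cE[G_z(\cdot+h,\cdot)].
\end{align*}
Subtract $p_z(t,z)=\cE[G_z]$, divide by $h$, and let $h\downarrow0$. Dominated convergence applies because $G_z$ is Lipschitz in $t$, also across $t=T$, with constant $Ne^{N|z|}$.
\end{proof}

We now prove the inequality on which all the positive results rest.

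\begin{theorem}\label{thm:key}
Let $\eps>0$, $\eta:=\nu-\eps a$, and $n:=\partial(\partial+\eps)p$. Assume one of the following.
\begin{itemize}
\item[(a)] $Y$ is constant and $k$ is $\eps$-convex. In this case put $\delta:=0$ and $m:=(\eta^+)^2/4$.
\item[(b)] $k=k_0e^{-\eps z}$, and $Y'\ge-\delta Y$ for a constant $\delta$. In this case put $m:=(\eta-\delta/\eps)^2/4$.
\end{itemize}
Then, in $\cC$,
\begin{equation}\label{harnack}
n_t+\delta\Big(\frac{n_z}{\eps}+n\Big)\le\frac ma\,n .
\end{equation}
Suppose further that $q(\lambda):=\kappa(\lambda)+\delta(1-\lambda/\eps)-m/a$ has real roots, and let $\lambda$ be at most the larger root. Then, in $\cC$, the functions
\[
e^{\lambda z}n\qquad\text{and}\qquad(\partial+\lambda)(\partial+\eps)p
\]
are positive and strictly decreasing in $z$, while $(\partial+\lambda)p$ and $(\partial+\eps)p$ are negative.
\end{theorem}
\begin{proof}
\emph{Step 1.} Let
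\[
\cM:=\partial(\partial+\eps),\qquad \cA:=\partial_t+\eta\partial-r,\qquad \cB:=\partial_t+\delta(\eps^{-1}\partial+1).
\]
Since $\partial_t+\cL=\cA+a\cM$, we have $\cA p=-an$ and $\cA G=-a\cM G-F$. Also $\cM G=\int_0^{T-t}P_s\cM k\,ds$. In case (a), $\cM G$ is non-negative and non-increasing in $t$, and $\cB F=0$. In case (b), $\cM G=0$ and $\cB F=-(Y'+\delta Y)$. So in both cases
\begin{equation}\label{signs}
\cM G\ge0,\qquad \cB\cM G\le0,\qquad \cB F\le0 .
\end{equation}
Lemma \ref{lem:env}(i) gives $\cA p=\cE[\cA G]$, that is,
\begin{equation}\label{nrep}
n=\cE[\cM G+F/a]\ge0 .
\end{equation}
In particular $p$, $p_z$ and $n$ decay rapidly.

Consider the second-order operator $\Xi:=\cB\cA+m\cM$, which has constant coefficients. By Lemma \ref{lem:env}(i), its terms of order zero and one cancel in $\Xi p-\cE[\Xi G]$. In case (b), and in case (a) with $\eta\ge0$, its principal part is the square
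\[
\big(\partial_t+\tfrac12(\eta+\delta/\eps)\,\partial\big)^2 .
\]
In case (a) with $\eta<0$, its principal part is $\partial_t^2+\eta\,\partial_t\partial$, and $\Sigma_{tt}+\eta\Sigma_{tz}\ge0$. Hence Lemma \ref{lem:env} gives $\Xi p\ge\cE[\Xi G]$ in every case. Together with \eqref{signs},
\[
mn-a\cB n=\Xi p\ \ge\ \cE[\Xi G]=\cE\big[m\cM G-a\cB\cM G-\cB F\big]\ \ge\ 0 .
\]
This is \eqref{harnack}.

\emph{Step 2.} Fix $t$, and let $\lambda_1\le\lambda_2$ be the roots of $q$. Since $n_t=-\cL n$, inequality \eqref{harnack} reads
\begin{equation}\label{elliptic}
(\partial+\lambda_1)(\partial+\lambda_2)n\ge0\qquad\text{on }(b(t),\infty).
\end{equation}
Thus $e^{\lambda_1z}(\partial+\lambda_2)n$ is non-decreasing. If it were positive at some point, then $e^{\lambda_2z}n\ge0$ would increase strictly from that point on, contradicting rapid decay. Therefore $(\partial+\lambda)n\le(\partial+\lambda_2)n\le0$.

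The function $n(t,\cdot)$ is not identically zero. Otherwise $p(t,\cdot)$ would be a combination of $1$ and $e^{-\eps z}$, whereas it is positive and decays rapidly. So $e^{\lambda z}n$ is analytic, non-increasing and non-constant, with limit zero. It is thus strictly decreasing and positive.

The function $(\partial+\lambda)(\partial+\eps)p=n+\lambda(\partial+\eps)p$ tends to zero and has derivative $(\partial+\lambda)n$. Hence it is also strictly decreasing and positive. It follows that $e^{\eps z}(\partial+\lambda)p$ and $e^{\lambda z}(\partial+\eps)p$ increase strictly to zero, so they are negative.
\end{proof}

The next result goes in the opposite direction. The unknown boundary can be eliminated, which leaves an explicit necessary condition.

\begin{proposition}\label{prop:nec}
Let $Y$ be constant, $k=k_0e^{-\eps z}$, $0<\eps<\lambda\le\Lambda$, and $s:=T-t$. If $(\partial+\lambda)(\partial+\eps)p(t,z)\ge0$ for all $z>b(t)$, then
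\begin{equation}\label{nec}
\frac{(\lambda-\eps)\,r}{e^{rs}-1}\ \le\ \eps\,\kappa(\lambda)+\frac{\lambda\,\kappa(\eps)}{e^{\kappa(\eps)s}-1}.
\end{equation}
\end{proposition}
\begin{proof}
We have $G=g_1k-g_0Y$, where $g_1=(1-e^{-\kappa(\eps)s})/\kappa(\eps)$ and $g_0=(1-e^{-rs})/r$. The hypothesis and rapid decay imply $(\partial+\lambda)p\le0$.

Let $z\downarrow b=b(t)$. Since the boundary is non-decreasing, $\tau^*\to0$ almost surely, and \eqref{nrep} gives $n\to(k(b)-Y)/a$. By Lemma \ref{lem:basic}(iii), the inequalities $n+\lambda(\partial+\eps)p\ge0$ and $(\partial+\lambda)p\le0$ become
\[
k(b)\ge Y(1+a\lambda\eps g_0),\qquad(\lambda-\eps)g_1k(b)\le\lambda g_0Y .
\]
Hence $(\lambda-\eps)(1/g_0+a\lambda\eps)\le\lambda/g_1$. This is \eqref{nec}, because $1/g_0=r+r/(e^{rs}-1)$, the same formula with $\kappa(\eps)$ in place of $r$ gives $1/g_1$, and
\[
\lambda\kappa(\eps)-(\lambda-\eps)(r+a\lambda\eps)=\eps\kappa(\lambda).\qedhere
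\]
\end{proof}

\section{Verification and summary}\label{sec:ver}

In $\cC$, define
\begin{equation}\label{XR}
D:=-(\partial+1)p,\qquad X:=-\tilde V_y=X_\Mer+D,\qquad R:=-\partial X=R_\Mer+\partial(\partial+1)p .
\end{equation}
Thus $D$ is the extra wealth that the option requires at a given marginal utility. Let $\bar x(t):=X_\post(b(t))$. We call $(t,x)$ a \emph{working state} if $0\le t<T$ and $-H(t)<x<\bar x(t)$.

\begin{theorem}\label{thm:ver}
We have $R>0$, and $X(t,\cdot)$ maps $(b(t),\infty)$ onto $(-H(t),\bar x(t))$. If $x\ge\bar x(t)$, it is optimal to retire at once. In a working state with $x=X(t,z)$, it is optimal to retire at $\tau^*(t,z)$ and, until then, to follow the feedback policy
\[
c^\pre(t,x)=C_1(z),\qquad \pi^\pre(t,x)=\tfrac\theta\sigma R(t,z).
\]
\end{theorem}
\begin{proof}
Subtracting $\E\int_{T-t}^\infty e^{-\beta s}\tilde u_2(y_s)\,ds$ from \eqref{dual} leaves a supremum of convex functions. Hence $R\ge P_{T-t}R_\post>0$. The range of $X(t,\cdot)$ follows from Lemma \ref{lem:basic}(iii) and the rapid decay of $D$.

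For an admissible plan, put $f_s:=c_s-Y(t+s)\mathbf 1_{\{s<\tau\}}$. The process $\xi_sX_s+\int_0^s\xi_vf_v\,dv$ is a local martingale. It is bounded below by the integrable variable $-N\sup_{v\le T}\xi_v$, so it is a supermartingale. As $X_s\ge0$ for $s\ge T-t$, we get $\E\int_0^\infty\xi_sf_s\,ds\le x$. Consequently \eqref{primal} is at most $\tilde V(t,y)+xy$ for every $y=e^z$.

Now take $\tau=\tau^*(t,z)$, and let $c_s$ be $C_1(z+W_s)$ before $\tau$ and $C_2(z+W_s)$ afterwards. By martingale representation, some portfolio finances this plan with wealth
\[
X_s=\xi_s^{-1}\,\E\Big[\int_s^\infty\xi_vf_v\,dv\,\Big|\,\mathcal F_s\Big].
\]
This wealth is admissible, and the plan attains the upper bound for $x=X_0$. If $z\le b(t)$, then $\tau=0$ and $X_0=X_\post(z)$, which covers all $x\ge\bar x(t)$.

If $z>b(t)$, then $-X_0$ is the $y$-derivative of the expectation in \eqref{dual} with $\tau$ frozen. That expectation touches $\tilde V(t,\cdot)$ from below at $y$, so $X_0=X(t,z)$. By the Markov property, $X_s=X(t+s,z+W_s)$ for $s<\tau$. It\^o's formula and \eqref{wealth} then give $\sigma\pi=\theta R$.
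\end{proof}

\section{Properties of the optimal plan}\label{sec:prop}

The comparison with the benchmark that we wish to establish is
\begin{equation}\label{comp}
c^\pre(t,x)\le c^\Mer(t,x)\quad\text{and}\quad\pi^\pre(t,x)>\pi^\Mer(t,x)\qquad\text{in every working state.}
\end{equation}
Statements of monotonicity in age or in a parameter are made at fixed $x$, over the values for which $(t,x)$ is a working state. From \eqref{XR}, for every $\lambda$,
\begin{equation}\label{identity}
R-\lambda X=R_\Mer-\lambda X_\Mer+(\partial+\lambda)(\partial+1)p .
\end{equation}

\begin{lemma}\label{lem:comp}
Suppose that $\partial R_\Mer\ge-\lambda R_\Mer$ everywhere, and that $D>0$ and $(\partial+\lambda)(\partial+1)p>0$ in $\cC$. Then \eqref{comp} holds.
\end{lemma}
\begin{proof}
Let $x=X(t,z)=X_\Mer(t,z_\Mer)$. Since $D>0$, we have $z>z_\Mer$, which gives the inequality for consumption. The function $R_\Mer-\lambda X_\Mer$ is non-decreasing in $z$. So \eqref{identity} yields $R(t,z)-\lambda x>R_\Mer(t,z_\Mer)-\lambda x$.
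\end{proof}

We begin with separable utility. Recall that $\Delta$ increases with $\overline L$ and decreases with $\underline L$.

\begin{theorem}[Separable utility]\label{thm:sep}
Let utility be separable and $Y$ constant.\\
(i) $c^\pre\le c^\Mer$, and $c^\pre$ is non-increasing in $\Delta$.\\
(ii) For given $(r,\mu,\sigma,\beta)$, the following are equivalent.
\begin{itemize}
\item[(a)] $\beta\le r$.
\item[(b)] For all $u,T,Y,\Delta$, we have $\pi^\pre>\pi^\Mer$ in every working state.
\item[(c)] For all $u,T,Y$, the holding $\pi^\pre$ is strictly increasing in $\Delta$.
\item[(d)] For all $u$ with non-increasing absolute risk aversion and all $T,Y,\Delta$, the holding $\pi^\pre$ is non-increasing in $t$.
\end{itemize}
If $\beta>r$, then even the non-strict forms of (b), (c) and (d) fail within the family $u(c)=-e^{-\gamma c}/\gamma$.\\
(iii) If $\beta>r$, the conclusions of (b) and (c) still hold for every $u$ such that $C_1$ is $\lambda_*$-concave, where
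\[
\lambda_*:=\frac{\nu+\sqrt{a^2+2a(\beta+r)}}{2a}>1 .
\]
This includes constant relative risk aversion $\gamma\ge1/\lambda_*$.
\end{theorem}
\begin{proof}
\emph{Step 1: the comparison and the effect of leisure.} Apply Theorem \ref{thm:key}(a) with $\eps=1$, so that $\eta=\beta-r$. Let $\lambda$ be the larger root of $q$. It equals $\Lambda$ if $\beta\le r$, and $\lambda_*$ if $\beta>r$. We obtain $D>0$, $n>0$, and $(\partial+\lambda)(\partial+1)p>0$. Moreover,
\[
X_\Mer=X_\post-H,\qquad R=R_\post+n .
\]
The functions $p$, $D$ and $n$ depend on $(z,\Delta)$ only through $z-\ln\Delta$. In particular $\bar x(t)$ decreases in $\Delta$, so the values of $\Delta$ for which $(t,x)$ is a working state form an interval. Differentiating $x=X(t,z)$ at fixed $(t,x)$ gives
\begin{equation}\label{dDelta}
\frac{dz}{d\ln\Delta}=\frac nR\in(0,1),\qquad
\frac{dR}{d\ln\Delta}=\frac{nR_\post'-n_zR_\post}{R}.
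\end{equation}
The first formula and $D>0$ prove (i).

If $\beta\le r$, or under the hypothesis of (iii), Lemma \ref{lem:bench} gives $R_\post'\ge-\lambda R_\post$. Then (b) follows from Lemma \ref{lem:comp}. The second expression in \eqref{dDelta} is at least $-(n_z+\lambda n)R_\post/R\ge0$. This bound cannot vanish on an interval, since $z-\ln\Delta$ is strictly monotone in $\Delta$ and $e^{\lambda z}n$ is strictly decreasing. This proves (c) and (iii).

\emph{Step 2: the effect of age.} Here $(\partial+1)G=-H$, so $D=\cE[H]$ by Lemma \ref{lem:env}(i). Hence
\[
X=X_\post-Y\,\EQ\int_0^{\tau^*}e^{-rs}\,ds .
\]
Since $\tau^*$ is non-increasing in $t$, we get $\partial_tX\ge0$. At fixed $x$,
\begin{equation}\label{dt}
\frac{dR}{dt}=n_t+\frac{R_\post'+n_z}{R_\post+n}\,\partial_tX .
\end{equation}
If $\beta\le r$, then $m=0$ and \eqref{harnack} gives $n_t\le0$. Also $n_z<0$, and $R_\post'\le0$ by Lemma \ref{lem:bench}(ii). This proves (d).

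\emph{Step 3: the converse.} Let $\beta>r$. For $\eps=1$ and $\lambda=\Lambda$, inequality \eqref{nec} reads
\[
\frac{(\Lambda-1)r}{e^{rs}-1}\le\frac{\Lambda\beta}{e^{\beta s}-1}.
\]
Choose $T$ so large that this is false for $s=T$. Let $\hat p$, $\hat n$ and $\hat b$ correspond to $Y=\Delta=1$. They do not depend on $u$, and in general $p(t,z)=Y\hat p(t,z-\ln(\Delta/Y))$. By Proposition \ref{prop:nec}, there is $z_1>\hat b(0)$ with
\[
(\partial+\Lambda)(\partial+1)\hat p(0,z_1)<0 .
\]
There is also $z_2>\hat b(0)$ with $\hat n_t(0,z_2)>0$. Otherwise \eqref{elliptic} would hold at $t=0$ with roots $-\rho$ and $\Lambda$, and Step 2 of the proof of Theorem \ref{thm:key} would rule out $z_1$.

Take $u(c)=-e^{-\gamma c}/\gamma$. By \eqref{resolvent},
\begin{equation}\label{Rexp}
\gamma r\,R_\post(z)=\begin{cases}1-\frac{\Lambda}{\rho+\Lambda}e^{\rho z},& z\le0,\\[2pt] \frac{\rho}{\rho+\Lambda}e^{-\Lambda z},& z\ge0 .\end{cases}
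\end{equation}
Thus $R_\Mer-\Lambda X_\Mer$ is constant in $z$ on $[0,\infty)$. Let $\Delta=1$, $z=z_1-\ln Y$, and $x=X(0,z)$. As $Y\downarrow0$, we have $z\to\infty$ and $X_\post(z_\Mer)=X_\post(z)+O(Y)\to0$. So $z$ and $z_\Mer$ are both positive for small $Y$, and \eqref{identity} gives $\pi^\pre(0,x)<\pi^\Mer(0,x)$. Hence (b) fails.

Keep this $Y$ and $x$, and let $\Delta\downarrow0$. The state remains a working state, and $z-\ln\Delta>z_\Mer-\ln\Delta\to\infty$. Therefore $D$ and $n$ tend to zero, and $\pi^\pre\to\pi^\Mer$. As $\pi^\Mer$ does not depend on $\Delta$, (c) fails.

Finally, take $Y=1$, $\gamma=\Delta$, and $z=z_2+\ln\Delta$, and let $\Delta\downarrow0$. At $(0,z)$, the values of $n$, $n_z$, $n_t$ and $\partial_tX$ do not change. By \eqref{Rexp}, $R_\post\to\infty$ and $R_\post'/R_\post\to0$. So \eqref{dt} tends to $\hat n_t(0,z_2)>0$, and (d) fails.
\end{proof}

For non-separable utility we require, roughly, that the reservation wage respond to marginal utility at least as strongly as consumption does.

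\begin{theorem}[Non-separable utility]\label{thm:gen}
Let $Y$ be constant. Suppose that, for some $\eps>0$, the functions $C_1$ and $C_2$ are $\eps$-concave and $k$ is $\eps$-convex. If
\begin{equation}\label{cond}
\sqrt{2\beta}+\sqrt{2r+\eps\theta^2}\ \ge\ \theta,
\end{equation}
then \eqref{comp} holds for every deadline $T$.
\end{theorem}
\begin{proof}
In Theorem \ref{thm:key}(a), the polynomial $q$ has its maximum at $\nu/(2a)$. The maximum is $r+(\nu^2-(\eta^+)^2)/(4a)>0$, so the roots are real. We claim that the larger root is at least $1$. This is clear if $\nu\ge2a$. Otherwise $\beta<a+r$, and then
\[
(\sqrt\beta-\sqrt a)^2\le r+\eps a .
\]
For $\beta\le a$ this is \eqref{cond}, and for $\beta>a$ the left side is at most $\beta-a<r$. The displayed inequality says that $\eta\le2\sqrt{a\beta}$. Hence $q(1)=\beta-(\eta^+)^2/(4a)\ge0$, which proves the claim.

Theorem \ref{thm:key} with $\lambda=1$ now gives $D>0$ and $(\partial+\eps)(\partial+1)p>0$. Lemmas \ref{lem:bench}(iii) and \ref{lem:comp}, both with exponent $\eps$, complete the proof.
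\end{proof}

\begin{theorem}[Cobb--Douglas utility]\label{thm:CD}
Let utility be Cobb--Douglas, $Y$ constant, and $\eps=1/\gamma$.\\
(i) Under \eqref{cond}, the comparison \eqref{comp} holds and $\pi^\pre-\pi^\Mer$ is strictly increasing in $x$. Moreover, $\pi^\pre$ is strictly increasing in $\overline L$ and strictly decreasing in $\underline L$.\\
(ii) Given $(r,\theta,\gamma)$, we have $\pi^\pre\ge\pi^\Mer$ in all working states, for all $(\beta,T)$, if and only if $2r\ge(1-1/\gamma)\theta^2$.\\
(iii) Given $(\beta,\theta)$, we have $\pi^\pre\ge\pi^\Mer$ in all working states, for all $(r,\gamma,T)$, if and only if $2\beta\ge\theta^2$.\\
In (ii) and (iii), the parameters range over the values with $\gamma>1/\Lambda$.
\end{theorem}
\begin{proof}
By \eqref{CD},
\[
X_\Mer+H=\kappa(\eps)^{-1}\big\{1+(\eps-1)k_0e^{-\kappa(\eps)(T-t)}\big\}e^{-\eps z}.
\]
So $R_\Mer=\eps(X_\Mer+H)$, and \eqref{identity} becomes
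\begin{equation}\label{excess}
\pi^\Mer=\frac{\theta}{\sigma\gamma}(x+H),\qquad \pi^\pre-\pi^\Mer=\frac\theta\sigma(\partial+1)(\partial+\eps)p .
\end{equation}

(i) Theorem \ref{thm:gen} gives \eqref{comp}. By its proof, Theorem \ref{thm:key} applies with $\lambda=1$. So the difference in \eqref{excess} is strictly decreasing in $z$, and hence strictly increasing in $x$.

Next, $p$ depends on $(z,k_0)$ only through $\hat z:=z-\gamma\ln k_0$. If $\hat D$ denotes $D$ for $k_0=1$, then
\[
x+H=\kappa(\eps)^{-1}\big\{k_0^{-1}+(\eps-1)e^{-\kappa(\eps)(T-t)}\big\}e^{-\eps\hat z}+\hat D(t,\hat z).
\]
The right side is strictly decreasing in $k_0$. It is also strictly decreasing in $\hat z$, because $R>0$. At fixed $x$, a larger $K$ therefore means a smaller $\hat z$, and by \eqref{excess} a larger $\pi^\pre$.

(ii), (iii) Each of the two conditions implies \eqref{cond}, which proves sufficiency. For necessity we only use $\gamma>1$, for which $\gamma>1/\Lambda$ is automatic. By \eqref{excess} and Proposition \ref{prop:nec}, we have $\pi^\pre<\pi^\Mer$ in some working state at age $0$ whenever
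\begin{equation}\label{fail}
\frac{(1-\eps)r}{e^{rT}-1}>\eps\beta+\frac{\kappa(\eps)}{e^{\kappa(\eps)T}-1},\qquad\text{where }\kappa(\eps)=r+\eps\{\beta-r+(1-\eps)a\}.
\end{equation}

Suppose that $r<(1-\eps)a$. At $\beta=0$ we have $\kappa(\eps)>r$, so \eqref{fail} holds for some large $T$. By continuity it holds for this $T$ and small $\beta>0$.

Suppose that $\beta<a$, and choose $T>2/(a-\beta)$. In the limit $r\downarrow0$, the left side of \eqref{fail} minus the right side equals
\[
\eps\Big(\frac{a-\beta}2-\frac1T\Big)+O(\eps^2)\qquad(\eps\downarrow0).
\]
So \eqref{fail} holds if we take first $\eps$ and then $r$ small enough.
\end{proof}

The next proposition allows hump-shaped earnings. It places no limit on how fast income may grow.

\begin{proposition}[Age-dependent income]\label{prop:age}
Let $Y'\ge-\delta Y$ on $[0,T]$.\\
(i) Let utility be separable and let $C_1$ be $1$-concave, as it is for constant relative risk aversion $\gamma\ge1$. If $\delta\le\beta-r+\theta\sqrt{2\beta}$, then \eqref{comp} holds, $c^\pre$ is non-increasing in $\Delta$, and $\pi^\pre$ is strictly increasing in $\Delta$.\\
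(ii) For Cobb--Douglas utility, the conclusions of Theorem \ref{thm:CD}(i) hold if
\[
(\nu-a/\gamma-\gamma\delta)^2\le2\theta^2\{\beta-(\gamma-1)\delta\}.
\]
\end{proposition}
\begin{proof}
In (i), we may enlarge $\delta$ until equality holds. In both parts the hypothesis then says that $q(1)\ge0$ in Theorem \ref{thm:key}(b), with $\eps=1$ and $\eps=1/\gamma$ respectively. So that theorem applies with $\lambda=1$. Step 1 of the proof of Theorem \ref{thm:sep} and the proof of Theorem \ref{thm:CD}(i) use constancy of $Y$ only to invoke Theorem \ref{thm:key}. They therefore carry over with $\lambda=1$.
\end{proof}

\begin{remark}[Economic interpretations]
Under Cobb--Douglas utility, or separable utility with non-increasing absolute risk aversion, an agent committed to a fixed retirement date holds more stock the later that date is (weakly so in the second case). Indeed, her holding is a non-decreasing function of wealth plus the value of her remaining income. In these cases \eqref{comp} shows that the flexible worker holds more stock than an equally wealthy worker committed to \emph{any} feasible date, including the best one. This is the hypothesis of \cite{BMS} for the retirement decision.

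The sufficient conditions are mild at common parameter values. Take $\beta=0.03$, $r=0.01$ and $\theta=0.3$, as in \cite{GS}. Then \eqref{cond} holds for every $\gamma$. Theorem \ref{thm:sep}(iii) covers $\gamma\ge9/14\approx0.643$, while the value is finite only for $\gamma>1/\Lambda\approx0.631$. Proposition \ref{prop:age}(i) covers every income profile that never falls faster than $9.3\%$ a year.
\end{remark}

We finally return to exponential utility. Its reservation wage is constant for the rich, so it is not $\eps$-convex for any $\eps$. Here the comparison fails in every market and for every deadline.

\begin{theorem}[Reversal under exponential utility]\label{thm:exp}
Consider the exponential utility of \cite{GS} with constant income. Fix all parameters except $Y$, and fix $t<T$. For every $Y<\overline Y$ sufficiently close to $\overline Y$, there is an open interval of working states $(t,x)$ on which
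\[
c^\pre(t,x)>c^\Mer(t,x)\qquad\text{and}\qquad\pi^\pre(t,x)<\pi^\Mer(t,x).
\]
\end{theorem}
\begin{proof}
Let $\omega:=\overline Y-Y\downarrow0$, $\ell:=\sqrt{\ln(1/\omega)}$, and $s:=T-t$. The positive constants $m_1,m_2$ and $N$ below do not depend on $\omega$. The function $j:=\overline Y-k$ is non-decreasing, vanishes on $(-\infty,0]$, and satisfies $j(1)>0$ and $j\le\overline Y$. We have
\begin{equation}\label{Gexp}
G(T-h,z)=\int_0^hP_v(\omega-j)(z)\,dv\le\omega h .
\end{equation}

\emph{Step 1: the boundary is far away.} Fix $h\in(0,s]$. A Gaussian lower bound for $\Q(z+W_v\ge1)$, $v\in[h/2,h]$, gives
\[
G(T-h,z)\le\omega h-N^{-1}e^{-Nz^2}\qquad(z\le0).
\]
If $4Nm_1^2<1$, the right side is negative at $z=-2m_1\ell$ for small $\omega$. Since $p>0$, it follows that $b(T-h)<-2m_1\ell$. In particular $b(T-h)\to-\infty$ for each $h$. As $b$ is non-decreasing, \eqref{Gexp} gives
\[
p(t,0)\le\omega h+\omega s\,\Q\big(\min_{v\le s}W_v\le b(T-h)\big).
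\]
Since $h$ is arbitrary, $p(t,0)=o(\omega)$. Because $p_z\le0$, we conclude that
\begin{equation}\label{D0}
-D(t,0)\le p(t,0)=o(\omega).
\end{equation}

\emph{Step 2: a point where $D$ is negative.} Let $m_1$ correspond to $h=s$, and put $z_1:=-m_1\ell$, so that $2z_1>b(t)$. Fix $h\in(0,s)$ with $2\theta^2h<m_1^2$. Then $\sup_{v\le h}\Q(W_v>m_1\ell)=o(\omega)$. By \eqref{Gexp}, $G(T-h,z)\ge\frac12e^{-rh}h\omega$ for all $z\le z_1$ when $\omega$ is small.

Starting from $(t,z_1)$, stop at age $T-h$ if $W_{s-h}\le0$, and at age $T$ otherwise. This shows that $p(t,z_1)\ge2m_2\omega$ for some $m_2>0$. On the other hand, $p(t,2z_1)\le\omega s$. Since $-D=\partial_y(yp)$, the mean value theorem gives $z_2\in(2z_1,z_1)$ with
\begin{equation}\label{D2}
-D(t,z_2)\ge2m_2\omega-e^{z_1}\omega s\ge m_2\omega .
\end{equation}

\emph{Step 3: comparison at equal wealth.} For $z>b(t)$, define $\Gamma(z)$ by $X_\Mer(t,z+\Gamma(z))=X(t,z)$. Then
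\[
\int_z^{z+\Gamma(z)}R_\Mer(t,v)\,dv=-D(t,z),\qquad
\Gamma'(z)=\frac{\pi^\pre}{\pi^\Mer}\big(t,X(t,z)\big)-1 .
\]
The function $R_\Mer$ is continuous, independent of $Y$, and takes values in $(0,1/(\gamma r)]$. So \eqref{D2} gives $\Gamma(z_2)\ge\gamma rm_2\omega$, while \eqref{D0} gives $\Gamma(0)^+=o(\omega)$.

For small $\omega$, there is thus a first point of $(z_2,0)$ at which $\Gamma$ equals $\Gamma(z_2)/2$. Between $z_2$ and that point there is a $z$ with $\Gamma(z)>0$ and $\Gamma'(z)<0$, and these inequalities persist nearby. The second one says that $\pi^\pre<\pi^\Mer$. Since $z<0$, the first one gives $c^\pre=C_1(z)>C_1(z+\Gamma(z))=c^\Mer$.
\end{proof}

\begin{remark}
The reversal is caused by the deadline. For $T=\infty$, the function $p$ is a positive multiple of $e^{-\Lambda z}$ in the working region \cite[Corollary 3.1]{JK}. Hence $D>0$ and $(\partial+\Lambda)(\partial+1)p=0$. Lemma \ref{lem:bench}(i), applied to $u_1$, and the proof of Lemma \ref{lem:comp} then give $c^\pre\le c^\Mer$ and $\pi^\pre\ge\pi^\Mer$, in agreement with \cite{GS}. With a deadline, the option acts on a rich worker partly like a gift of $\overline Y-Y$ for each year of early retirement, and she spends some of that gift in advance.
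\end{remark}

\section{Conclusions}\label{sec:con}

Without a deadline, the option to retire weakly raises stock holdings for general preferences. With a deadline this is no longer automatic. For separable utility and constant income, it remains true for all utility functions and deadlines exactly when $\beta\le r$. The same condition governs the effect of leisure and, under non-increasing absolute risk aversion, the effect of age. For Cobb--Douglas utility, the comparison holds under \eqref{cond} and fails for $\gamma>1$ under \eqref{fail}. For exponential utility, every deadline reverses the effects on both consumption and portfolio at some wealth levels when income is near the no-retirement threshold.

Conditions \eqref{cond} and \eqref{fail} do not exhaust the parameters, and we have not determined the exact dividing line between them. Our proofs also use a complete market and the freedom to borrow against future income. The corresponding comparisons under a borrowing constraint or uninsurable income are not settled here.

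\end{document}
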